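# Memory and Dimension in the Markovian Learning Model

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A learner that cannot remember everything it has seen may be able to use its surroundings in place of memory. In Valiant's model it has little opportunity to do so, because examples are drawn independently and, in a large domain, almost never come back. In the Markovian model of Aldous and Vazirani [AV], the examples sit on the vertices of a graph and the learner meets them along a random walk. A forgotten example stays where it was, and the geometry of the graph decides whether it will be seen again.

Aldous and Vazirani bound the number of mistakes of the algorithm that always chooses the first consistent hypothesis. They obtain $O(\log k\log N)$ for $k$ hypotheses on the complete graph with $N$ vertices, and roughly $\sqrt t$ in $t$ steps on any graph when the hypotheses are nested. They end with two questions. Can restrictions on the degree or topology of the graph make learning faster than Valiant's model predicts? And what should a learner do if it cannot store its examples?

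On the complete graph, Raz's theorem [Ra] sets a limit on any answer to the second question: with $n^2/25$ bits of memory, learning a parity of $n$ variables takes $2^{\Omega(n)}$ independent examples. In this paper we find the corresponding limit on grids. We place an independent uniform example on each vertex of $\mathbb Z^d$. For fixed $d\ge4$ and $0<\delta\le1/25$, we prove that the number of steps needed to learn a parity with $\delta n^2$ bits is
$$\exp\big(\Theta(n^{1-2/d})\big).$$
For $\exp(cn^{1-2/d})$ steps, every such learner errs at a constant rate. For $d\le2$, polynomially many steps suffice. For $d=3$ we prove only the upper bound $\exp(O(n^{1/3}))$.

We then construct a second class, with its own distribution of examples, that separates dimensions one, two and three. It follows that **for every $d$, some learning problem with bounded memory takes superpolynomially longer on $\mathbb Z^{d+1}$ than on $\mathbb Z^d$.** With unlimited memory, these problems take polynomially many steps on every grid. Our algorithms assume that the examples are placed at random, and we count steps and memory but not computation.

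Earlier work on the benefits of random walks, such as [BMOS, ELSW], exploits the similarity of consecutive examples. Here the examples on different vertices are independent, so the whole benefit comes from revisits.

The closest work on memory concerns learners that read a list of examples several times in order [GRT, LTWY, PL]. In particular, [PL] determines how passes trade against memory for parities. That passes save memory is therefore not new, and we use Coppersmith's block Wiedemann method [Co] for that purpose. A walk, however, offers only rare, unordered and incomplete passes. The exponent $1-2/d$ is known from the large deviations of intersections of random walks [KMSS, AS]. Our contribution is to show that it governs the complexity of learning from both sides.

## 2 Problem Statement

Let $(X_t)$ be simple random walk on $\mathbb Z^d$. Each vertex holds an example drawn once from a distribution $\mu$, independently of the other vertices and of the walk. The example is labeled by an unknown target concept. For the first $t$ steps the grid can be replaced by any torus of side greater than $t$, so our results also hold in the finite setting of [AV].

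A *learner with $s$ bits* keeps a state in $\{0,1\}^s$. Its state at time $t$ determines a hypothesis $h_t$, which may be any boolean function. It classifies the example at $X_t$ by $h_t$, is told the label, and computes its next state from its current state and the labeled example.

In the lower bounds, the hypothesis and the update rule may also depend on $t$, on random coins, and on the entire trajectory, past and future. Our algorithms are deterministic and see only the labeled examples.

Let $\mathrm{err}(h)$ be the $\mu$-probability that $h$ disagrees with the target. The *learning time* $T_d(s)$ is the least $t$ for which some learner with $s$ bits has $E[\mathrm{err}(h_t)]\le1/4$ for every target.

In the *parity problem*, the target is a vector $x\in\mathbb F_2^n$, the distribution $\mu$ is uniform on $\mathbb F_2^n$, and the label of $a$ is $a\cdot x$.

**Examples:** With $n(n+1)$ bits, a learner can keep a basis for the equations it has seen and use their first solution as its hypothesis. Each mistake increases the rank. This Occam algorithm therefore makes at most $n$ mistakes on any graph.

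With $\delta n^2$ bits, the geometry starts to matter. On the line, the walk sweeps repeatedly over the same $n$ vertices, and the learner can solve their equations without storing them. In high dimension, the walk leaves most regions quickly. But about once in $\exp(Cn^{1-2/d})$ steps, it lingers in a box of volume $O(n)$ long enough to sweep most of the box several times. Our main theorem says that a learner can use this event, and that for $d\ge4$ nothing substantially faster is possible.

**Notation:** The dimension $d$ is fixed and $n$ is large. The positive constants $c,C$ may depend on $d$ and may change from line to line. Let $\gamma_d$ be the probability that the walk never returns to its start, which is positive for $d\ge3$. Put
$$\kappa=1\quad(d=1),\qquad \kappa=\log n\quad(d=2),\qquad \kappa=n^{1-2/d}\quad(d\ge3).$$

Besides standard random walk estimates [LL], which we state where they are used, we need the following result.

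**Raz's Theorem** [Ra]**:** For every $c_0<1/20$ there is $\alpha>0$ with this property. Let $x\in\mathbb F_2^n$ be uniform. A branching program of width at most $2^{c_0n^2}$ that reads, in one pass, at most $2^{\alpha n}$ independent uniform examples labeled by $x$ outputs $x$ with probability $O(2^{-\alpha n})$.

## 3 Main Theorem

**Theorem 1:** Consider the parity problem, with independent uniform examples on $\mathbb Z^d$.

(a) Let $d\ge4$ and $t\le\exp(cn^{1-2/d})$. For a uniformly random target, every learner with $n^2/25$ bits has $E[\mathrm{err}(h_t)]\ge1/2-o(1)$. Its expected number of mistakes in the first $t$ steps is at least $(\gamma_d/2-o(1))t$.

(b) Let $d\ge1$, and let $r$ be an integer with $4\le r\le n/\log n$. There is a learner with $Cn^2/r$ bits such that, for every target, with probability $1-o(1)$ its hypothesis equals the target at all times after $n^5\exp(C\kappa r\log r)$.

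Taking $r$ to be a large constant gives, for each fixed $0<\delta\le1/25$,
$$T_d(\delta n^2)=\exp\big(\Theta(n^{1-2/d})\big)\qquad(d\ge4).$$

We prove (a) here and (b) in the next section. Define the *overlap* of a sequence of vertices $v_0,\dots,v_{t-1}$ to be
$$\max_u\big|\{v_0,\dots,v_{u-1}\}\cap\{v_u,\dots,v_{t-1}\}\big|.$$

**Lemma 1:** There is $\alpha>0$ such that the following holds. Fix a sequence of $t\le2^{\alpha n}$ vertices with overlap at most $n/200$. For a uniform target, a learner with $n^2/25$ bits that follows this sequence has $E[\mathrm{err}(h_t)]\ge1/2-O(2^{-\alpha n/2})$.

**Lemma 2:** Let $d\ge4$, $\lambda\ge1$ and $t\le e^\lambda$. With probability at least $1-5e^{-\lambda}$, the overlap of $X_0,\dots,X_{t-1}$ is at most $C\lambda^{d/(d-2)}$.

Part (a) follows by taking $\lambda=cn^{1-2/d}$, with $c$ small enough that the bound of Lemma 2 is at most $n/200$. Conditioning on the trajectory and applying Lemma 1 gives the bound on the error.

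Next consider a time $u<t$. If $X_u$ is a new vertex, its example is independent of $h_u$ and of the target. Given a trajectory of small overlap on which $X_u$ is new, the learner therefore errs at time $u$ with probability at least $1/2-o(1)$. By path reversal, $X_u$ is new with probability at least $\gamma_d$. Summing over $u$ gives the bound on the mistakes.

**Proof of Lemma 1:** We simulate the learner by a one-pass branching program with the vertex sequence built in. Before step $u$, the program holds the learner's state and the labeled examples on
$$\{v_0,\dots,v_{u-1}\}\cap\{v_u,\dots,v_{t-1}\}.$$
If $v_u$ is new, the program assigns its next input to $v_u$. Otherwise it ignores that input and uses the stored example. The simulation is exact, and it uses at most
$$n^2/25+(n+1)n/200\le0.046\,n^2$$
bits.

Let $\hat h(z)=E_a[(-1)^{h_t(a)+a\cdot z}]$. By Parseval's identity, the numbers $\hat h(z)^2$ sum to one. Let the program output $z$ with probability $\hat h(z)^2$. Its coins can be fixed by averaging, so Raz's theorem gives $E[\hat h(x)^2]=O(2^{-\alpha n})$. Since $\mathrm{err}(h_t)=(1-\hat h(x))/2$, the lemma follows by Cauchy–Schwarz. ∎

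Let $G(y)$ be the expected number of visits to $y$ by a walk from the origin. Recall that $G(y)\le C(1+|y|)^{2-d}$. To prove Lemma 2, we first bound the sum of $G$ over the set of visited vertices.

**Lemma 3:** Under the assumptions of Lemma 2, a walk from the origin satisfies
$$\sum_{y\in\{X_0,\dots,X_{t-1}\}}G(y)\le C\lambda^{2/(d-2)}$$
with probability at least $1-2e^{-3\lambda}$.

**Proof of Lemma 2:** For a finite nonempty set $F$, put
$$\Gamma(F)=\max_{z\in F}\sum_{y\in F}G(y-z).$$
From any start, the expected number of visits to $F$ is at most $\Gamma(F)$. By Markov's inequality and the strong Markov property,
$$P\big[\text{at least } j\lceil2\Gamma(F)\rceil\text{ visits to }F\big]\le2^{-j}.\tag{1}$$

Let $F_u=\{X_0,\dots,X_{u-1}\}$. Seen from any $X_i$, the forward path and the reversed path are both simple random walks. Apply Lemma 3 to these $2t$ walks. Except with probability $4e^{-2\lambda}$, we get $\Gamma(F_u)\le\Gamma_0$ for all $u\le t$, where $\Gamma_0=C\lambda^{2/(d-2)}$.

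For each $u$, condition on $X_0,\dots,X_{u-1}$ and apply (1) with $j=\lceil3\lambda\rceil$. The probability that $\Gamma(F_u)\le\Gamma_0$ and that the later walk visits $F_u$ at least $j\lceil2\Gamma_0\rceil$ times is at most $e^{-2\lambda}$. A union bound over $u$ completes the proof, since $j\lceil2\Gamma_0\rceil\le C\lambda^{d/(d-2)}$. ∎

**Proof of Lemma 3:** Put $q(y)=A+|y|^2$, where $A$ is a large constant. One step from $y$ changes $q=q(y)$ by $\xi=1\pm2y_i$, with a uniform sign and coordinate. Thus
$$E\xi=1,\qquad E\xi^2=1+4|y|^2/d\le q,\qquad|\xi|\le3\sqrt q.$$
For $A$ large enough, Taylor's theorem gives
$$E(1+\xi/q)^{-1/2}\le1-\frac1{2q}+\frac3{8q}+O(q^{-3/2})\le e^{-1/(10q)}.$$

Let $S_j=\sum_{i<j}1/q(X_i)$. Then $q(X_j)^{-1/2}e^{S_j/10}$ is a supermartingale. Since $|X_t|\le t$,
$$E[e^{S_t/10}]\le(1+t^2/A)^{1/2}\le2e^\lambda.$$
Hence $S_t\le40\lambda$ except with probability $2e^{-3\lambda}$.

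For $\rho\ge1$, the vertices with $|y|\le\rho$ contribute at most $C\rho^2$ to the sum in the lemma. All other vertices satisfy $G(y)\le C\rho^{4-d}/q(y)$. The sum is therefore at most $C(\rho^2+\lambda\rho^{4-d})$. Take $\rho=\lambda^{1/(d-2)}$. ∎

**Comment:** For $d\ge5$, Asselah and Schapira [AS] prove that two infinite walks share more than $w$ vertices with probability $\exp(-\Theta(w^{1-2/d}))$. That result could replace Lemma 2, and our use of $\Gamma$ follows their scheme. The supermartingale gives a short proof that also covers $d=4$, where two infinite walks share infinitely many vertices.

## 4 The Matching Algorithm

We now prove Theorem 1(b). Asking the walk to revisit every one of $n$ chosen vertices would put an extra factor of $\log n$ in the exponent of our bound. We avoid this by letting each pass miss some vertices and recovering their examples from checksums.

Put $\beta=\lceil2n/r\rceil$ and $L=\lceil(4n)^{1/d}\rceil$. Time is divided into *trials*. A trial consists of $3r-2$ *phases*, and a phase consists of $J=\lceil C_1\kappa\log r\rceil$ *epochs* of $3L^2$ steps each. Here $C_1$ is a large constant. A trial has $O(n^3)$ steps.

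Call a trial *good* if:

- its first phase visits at least $n+\beta$ distinct vertices, and
- each later phase revisits all but at most $\beta$ of the first $n$ of these.

Goodness depends only on the increments of the walk during the trial, so different trials are good independently.

**Lemma 4:** A trial is good with probability at least $\exp(-C\kappa r\log r)$.

**Lemma 5:** There is a procedure with $O(n^2/r)$ bits that runs for one trial and outputs a parity. For every target and every fixed good trajectory, with probability $1-o(1)$ over the examples, its output is the target and no other parity is consistent with the trial.

The learner runs this procedure in every trial, and keeps a parity as its working hypothesis. At the end of a trial, it adopts the output if the working hypothesis made a mistake during that trial.

By Lemma 4, with probability $1-o(1)$ one of the first $n\exp(C\kappa r\log r)$ trials is good. The examples are independent of the trajectory, so Lemma 5 applies to the first good trial. With probability $1-o(1)$, the hypothesis after this trial is the target. It is then never replaced. This proves (b).

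**Proof of Lemma 4:** Put the origin at the start of the trial, and let $p_j$ denote the $j$-step transition probabilities. We use two standard bounds:

- $p_j(z,y)\le C|z-y|^{-d}$ for all $j$ and all $z\ne y$.
- For fixed $M$ and large $L$, we have $p_j(z,y)\ge c_ML^{-d}$ whenever $z,y\in[-ML,ML]^d$, $L^2\le j\le3L^2$, and $j$ has the parity of $\|z-y\|_1$.

Let $Q=[-L,L]^d$ and $Q'=[-ML,ML]^d$. For $z,y\in Q$, the paths that leave $Q'$ contribute at most $C((M-1)L)^{-d}$ to $p_j(z,y)$, by the first bound applied at the exit time. Fix $M$ so that this is at most $c_1L^{-d}/2$. Between points of $Q$, a lower bound of order $L^{-d}$ then holds also for the walk killed on leaving $Q'$.

Call an epoch *admissible* if it ends in $Q$ and, in the first phase, also stays in $Q'$. The *box* of the first phase is $Q$, and the box of each later phase is $Q'$. Summing the lower bounds over endpoints shows that an epoch starting in $Q$ is admissible with probability at least $c$.

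Fix $y$ in the box of the current phase. Count the visits to $y$ between times $L^2$ and $2L^2$ of the epoch. In the first phase, count only those made before leaving $Q'$. The expected count is at least $cL^{2-d}$. Conditional on being positive, its expectation is at most
$$g=\sum_{j\le L^2}p_j(0,0),$$
which is $O(L)$, $O(\log L)$ or $O(1)$ for $d=1$, $d=2$ or $d\ge3$ respectively. The count is therefore positive with probability at least $cL^{2-d}/g\ge c/\kappa$.

After the first counted visit, between $L^2$ and $2L^2$ steps remain, and the epoch is completed admissibly with probability at least $c$. Hence
$$P[\text{the epoch is admissible and visits }y]\ge c/\kappa.$$

Let $\hat P$ be the law obtained by generating the epochs in turn, each conditioned to be admissible. Under $\hat P$, a phase misses a given point of its box with probability at most $e^{-cJ/\kappa}$. Since $|Q'|=O(n)$, we can choose $C_1$ so that the expected number of missed points is at most $\beta/(6r)$.

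By Markov's inequality, with $\hat P$-probability at least $1/2$ no phase misses more than $\beta$ points of its box. Such a trial is good. Indeed, its first phase visits at least $|Q|-\beta\ge n+\beta$ vertices, and all the vertices it visits lie in $Q'$.

Finally, the true probability of any trajectory is at least $c^{3rJ}$ times its $\hat P$-probability. ∎

For Lemma 5 we need a fact about random matrices.

**Lemma 6:** Let $B$ be a uniform $n\times n$ matrix over $\mathbb F_2$, and let $Y$ be a fixed subspace of dimension $\beta$. With probability at least $1-4/\beta$,
$$Y+BY+\dots+B^{r-1}Y=\mathbb F_2^n.$$

**Proof:** Start a list with a basis of $Y$, and process its entries in order. To process $v$, reveal $Bv$. Append it if it lies outside the span of the list, and otherwise record a *loss*. Stop when the list has $n$ entries or all its entries are processed.

The processed vectors are linearly independent, so each $Bv$ is uniform given the past. While the list has $j<n$ entries, a loss has probability $2^{j-n}\le1/2$. The expected total number of losses is thus at most $\sum_{j<n}2\cdot2^{j-n}\le2$.

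With probability at least $1-4/\beta$, there are fewer than $\beta/2$ losses. Group the list into generations, the first being the basis of $Y$. Each generation completed before stopping then has at least $\beta/2$ members. Since $r\beta/2\ge n$, the list reaches $n$ entries within $r$ generations. ∎

**Proof of Lemma 5:** The procedure recognizes a vertex by its *fingerprint*, the first $\lceil10\log_2n\rceil$ bits of its example. With probability $1-o(1)$, distinct vertices of the trial have distinct fingerprints.

Let $a_1,\dots,a_n$ be the examples on the first $n$ distinct vertices, and let $B$ be the matrix with these rows. Let $U$ be the $\beta\times n$ matrix of the examples on the next $\beta$ distinct vertices. Given the trajectory, $B$ and $U$ are independent and uniform. Identify $\mathbb F_2^n$ with the field $\mathbb F_{2^n}$, and fix distinct nonzero elements $\theta_1,\dots,\theta_n$ of this field.

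*The first phase.* The procedure stores the fingerprints of the $a_i$, the matrix $U$, the label vectors $b=Bx$ and $Ux$, and the Reed–Solomon checksums
$$\sigma_j=\sum_{i=1}^n\theta_i^ja_i\qquad(0\le j<\beta).$$
It does not store $B$.

*Each later phase multiplies by $B$.* Suppose the procedure holds a matrix $W$ with $n$ rows and at most $\beta+1$ columns. On first meeting $a_i$ in the phase, it records the row $a_iW$ and subtracts $\theta_i^ja_i$ from a copy of each $\sigma_j$. At the end of the phase, it knows which indices were missed, and there are at most $\beta$ of them. The residual checksums form a Vandermonde system that determines their examples. The procedure thus obtains all of $BW$.

*Solving for $x$.* Let $V$ consist of the first $\beta$ columns of the identity matrix, and put
$$K=\begin{pmatrix}V&BV&\cdots&B^{r-1}V\end{pmatrix},\qquad H=\begin{pmatrix}U\\UB\\\vdots\\UB^{r-1}\end{pmatrix}.$$
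The matrix $U$ has rank $\beta$ except with probability $2^{\beta-n}$. Apply Lemma 6 to $B$ with the columns of $V$, and to $B^{\mathsf T}$ with the rows of $U$. With probability $1-o(1)$, $K$ is surjective and $H$ is injective.

Starting from $W=(V\ \ b)$, the procedure replaces $W$ by $BW$ a total of $2r-2$ times. It records $UW$ initially and after each multiplication. This gives every block $UB^{i+j}V$ of $HK$. It also gives $Hx$, whose blocks are $Ux$ and $UB^{i-1}b$ for $1\le i<r$.

The procedure now finds a solution $z=(z_0,\dots,z_{r-1})$ of
$$HKz=Hx.$$
A solution exists because $K$ is surjective, and every solution has $Kz=x$ because $H$ is injective. The remaining $r-1$ phases evaluate $x=\sum_iB^iVz_i$ by Horner's rule. If any step cannot be carried out, the procedure outputs $0$.

A parity $x'$ consistent with the trial has $Bx'=Bx$ and $Ux'=Ux$. Then $Hx'=Hx$, and so $x'=x$.

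*Memory.* Fingerprints, flags and counters take $O(n\log n)$ bits. The checksums and the matrices $U$, $W$, $BW$ take $O(n\beta)$ bits. The recorded products take $O(r\beta^2)$ bits. Each of these is $O(n^2/r)$. ∎

## 5 The Low-Dimensional Case

Theorem 1 does not separate dimensions one, two and three from each other. To do so we use another feature of the walk, the number of visits to its most visited vertex. Erdős and Taylor [ET] showed that this is of order $\log^2t$ in the plane and $\log t$ in higher dimensions. We construct a class that can be learned quickly only by reading some example many times.

Put $m=n^3$. For $x\in\mathbb F_2^n=\mathbb F_{2^n}$, let
$$w(x)=(1,x,\dots,x^{n^2-1})\in\mathbb F_2^m.$$
By Vandermonde's determinant, any $n^2$ of these vectors are linearly independent.

A concept is a pair $(x,y)\in\mathbb F_2^n\times\mathbb F_2^m$. An example consists of a type, an index $i\in[m]$ and a vector $a\in\mathbb F_2^m$. Its label is
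$$y_i\ \ \text{(type 1)},\qquad x_{i\bmod n}+a\cdot y\ \ \text{(type 2)},\qquad a\cdot w(x)\ \ \text{(type 3)}.$$
Under $\mu$ the three parts are independent, $i$ and $a$ are uniform, and the types have probabilities $1/10$, $1/10$ and $4/5$.

Knowing $x$ is enough for error at most $1/5$. Type 2 examples give the bits of $x$, masked using the key $y$. Type 1 examples give the key, which is too long to store.

**Theorem 2:** For this class and distribution, with $s=n^2/25$,
$$T_1(s)\le n^{O(1)},\qquad e^{c\sqrt n}\le T_2(s)\le e^{C\sqrt n\log n},\qquad T_d(s)\ge e^{cn}\quad(d\ge3).$$

Using Theorem 2 for $d\le2$ and Theorem 1 for $d\ge3$, we obtain the hierarchy announced in the introduction.

**Corollary:** For every $d\ge1$ there are a class of $2^{n^{O(1)}}$ concepts and a distribution $\mu$ for which, with $s=n^2/25$, the time $T_{d+1}(s)$ grows faster than every polynomial in $n+T_d(s)$.

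With unlimited memory, polynomially many steps suffice for both classes on every grid: apply Occam's razor [BEHW] to the distinct vertices visited.

The lower bounds in Theorem 2 rest on the following lemma.

**Lemma 7:** Fix a sequence of $t\le2^{n/10}$ vertices in which no vertex occurs more than $n$ times. For a uniform target, a learner with $s=n^2/25$ bits that follows this sequence has $E[\mathrm{err}(h_t)]\ge2/5-o(1)$.

The walk avoids its start for $t$ steps with probability at least $c/\log t$ when $d=2$, and at least $\gamma_d$ when $d\ge3$. The probability that some vertex is visited more than $n$ times is therefore at most $t(1-c/\log t)^n$ or $t(1-\gamma_d)^n$, respectively. This is $o(1)$ in the stated ranges, so the lower bounds follow from the lemma.

**Proof of Lemma 7:** Fix the learner's coins and the types and indices of all examples. Let $\Phi\in[0,1]$ be the error of $h_t$ conditional on type 3. It is a function of $x$ and the final state. We must show that $E\Phi\ge1/2-o(1)$. The first step below is the communication bound for inner product [CG]. The second is a rectangle argument, in the spirit of the bounds for limited communication in [SVW, ChG].

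*Step 1: removing the type 2 labels.* Replace these labels by independent fair bits, one vertex at a time. Consider the replacement at a vertex $v$ with vector $a$. Condition on $x$ and on the vectors and replacement bits at all other vertices. Let $\Phi_b(a,y)$ be the value of $\Phi$ when $v$ has label $b$. The replacement changes $E\Phi$ by
$$\tfrac12\,\big|E_{a,y}\big[(-1)^{a\cdot y}(\Phi_0-\Phi_1)\big]\big|.$$

There are at most $2^{2ns}$ possibilities for the states just before and just after the visits to $v$. Each possibility occurs exactly when a condition on $a$ and a condition on $y$ both hold, and the final state is then determined by $y$. Hence $\Phi_b$ is a sum of at most $2^{2ns}$ products $f(a)g(y)$ with $0\le f,g\le1$.

The Hadamard matrix has norm $2^{m/2}$, so $|E[(-1)^{a\cdot y}f(a)g(y)]|\le2^{-m/2}$. All the replacements together change $E\Phi$ by at most $t\,2^{2ns-m/2}=o(1)$.

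*Step 2: removing the type 3 labels.* Now $x$ affects the computation only through type 3 labels. Condition on $y$ and on the labeled examples of types 1 and 2. Let $P_x$ be the resulting law for a given $x$, and let $P_*$ be the law in which the type 3 labels are also fair bits.

Let $\tau$ be the sequence of all the learner's states. The inputs that produce $\tau$ form a product of sets $R_v\subseteq\mathbb F_2^m\times\mathbb F_2$, one for each type 3 vertex. Consequently
$$\frac{P_x(\tau)}{P_*(\tau)}=\prod_v\big(1+\Delta_v(x)\big),\qquad\Delta_v(x)=E_{(a,b)\in R_v}(-1)^{b+a\cdot w(x)}.\tag{2}$$

The set $R_v$ is determined by the states before and after the visits to $v$, so it has at most $2^{2ns}$ possible values. Under $P_*$, each value occurs with probability at most its density. Since $2ns=2n^3/25$, with probability $1-o(1)$ every $R_v$ has density at least $2^{-n^3/11}$.

For such an $R_v$, put
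$$D=\{x:\Delta_v(x)<-2^{-n/5}\},\qquad Z(a,b)=\sum_{x\in D}(-1)^{b+a\cdot w(x)},\qquad\ell=\lfloor n^2/2\rfloor.$$
Expand $E[Z^{2\ell}]$ for uniform $(a,b)$. By the linear independence of the $w(x)$, a term survives only if every $x$ occurs in it an even number of times. There are at most $(2\ell|D|)^\ell$ such terms. Jensen's inequality on $R_v$ gives a lower bound, and together
$$2^{-n^3/11}\big(2^{-n/5}|D|\big)^{2\ell}\le E[Z^{2\ell}]\le(2\ell|D|)^\ell.$$
Thus $|D|\le n^22^{3n/5}$.

Take $x$ uniform and, independently, $\tau$ from $P_*$. By a union bound over the vertices, with probability $1-o(1)$ the ratio (2) is at least $1-t2^{-n/5}=1-o(1)$. The two joint laws of $(x,\tau)$ are therefore at total variation distance $o(1)$.

Under $P_*$, the hypothesis is independent of $x$. The $2^n$ vectors $w(x)$ are distinct, so by Parseval's identity its average correlation with the functions $(-1)^{a\cdot w(x)}$ is at most $2^{-n/2}$. Hence $E\Phi\ge1/2-o(1)$. ∎

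**Proof of the upper bounds in Theorem 2:** The learner again works in trials of fixed length. The fingerprint of an example is now the first $\lfloor n/100\rfloor$ bits of $a$. The whole run has $e^{o(n)}$ steps, so with probability $1-o(1)$ no two visited vertices share a fingerprint.

For each residue modulo $n$, the learner marks the first type 2 example of the trial whose index has that residue. It stores the fingerprint and label of this example. It divides $y$ into $O(n)$ blocks of at most $n^2/100$ bits, and does the following for each block in turn.

1. It waits until type 1 examples have supplied every bit of the block.
2. It then waits until it has met every marked example again. On first meeting each one, it subtracts the block's contribution to $a\cdot y$ from the stored label.

This takes $3n^2/100+O(n)\le s$ bits, including flags. If the trial runs out of time, the learner starts afresh. If it finishes, the stored labels are the bits of $x$, and the learner keeps them from then on.

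Let $F$ be the set of the first $n^4$ distinct vertices of a trial. Call the trial *good* if, within its length, the walk finds $F$ and then covers $F$ twice for each block, in succession. This depends only on the trajectory. With probability $1-o(1)$, the set $F$ of the first good trial contains every combination of type and index, and then that trial finishes. It remains to choose the length of a trial and bound the probability that it is good.

The walk finds $F$ within $n^9$ steps with probability at least $1/2$, and $F$ has diameter at most $n^4$. By standard hitting estimates, a walk from a point of $F$ misses a given point of $F$ during its next $T$ steps with probability at most
$$\eta=Cn^4/\sqrt T\quad(d=1),\qquad\eta=C\log n/\log T\quad(d=2).$$
With probability at least $1-2\eta$, it therefore visits at least half of any prescribed nonempty subset of $F$ within $T$ steps. At the moment it does so, it is again in $F$.

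A cover of $F$ needs $O(\log n)$ such halvings. So a trial of length $n^9+CTn\log n$ is good with probability at least
$$\tfrac12(1-2\eta)^{Cn\log n}.$$
For $d=1$, take $T=n^{12}$, which makes this at least $1/4$. For $d=2$, take $T=\lceil e^{\sqrt n\log n}\rceil$, which makes it at least $e^{-C\sqrt n\log n}$.

Trials are good independently. Within the stated times, the learner thus knows $x$ with probability $1-o(1)$, and its expected error is at most $1/5+o(1)$. ∎

## 6 Discussion

The two questions at the end of [AV] are closely linked. When the examples are placed independently and memory is unlimited, a grid supplies nothing beyond an independent sample. When memory is limited, the same grid can reduce the number of steps from exponential to subexponential or polynomial, and every change of dimension matters.

The main case left open is the parity problem on $\mathbb Z^3$. We conjecture that the upper bound $\exp(O(n^{1/3}))$ is tight. Lemma 1 cannot prove this, because the two halves of a three-dimensional walk typically share about $\sqrt t$ vertices, far more than the simulation can store. These vertices are read twice, in different orders, so the lower bounds for ordered passes do not apply directly.

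It would also be interesting to know the correct dependence on $r$ when the memory is $n^2/r$ and $r$ grows. Our lower bound does not increase with $r$, while the exponent of our upper bound grows like $r\log r$.
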